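\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title{A Note on the Trade-off between Polynomial Ergodicity and Monte Carlo Error for the Zig-Zag Process and Other Unit Speed Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov samplers that move at speed at most one and start from a fixed state. On a Student distribution with $\nu<1$ degrees of freedom, we prove that polynomial ergodicity of order $k>0$ is compatible with a mean square error $O(T^{-\alpha})$ for time averages, uniformly over observables in $[0,1]$, if and only if $k\le\nu$ and $(1-\nu)k+(1+\nu)\alpha\le 2\nu$. The Zig-Zag process without refreshment attains $k=\alpha=\nu$, and the other optimal pairs are attained by postponing its long excursions. We also find the optimal error rate for every $\nu>0$, every order $k\le\nu$ and every moment $p\ge2$.
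\end{abstract}

\section{Introduction}

The Zig-Zag process \cite{BR17,BFR19} samples from a distribution by moving at constant speed and reversing direction at random times. Its speed limits how quickly it can explore a heavy tailed target. Polynomial convergence rates for this and related processes were obtained in \cite{ADW21,RR23,VR22}. In particular, Vasdekis and Roberts \cite{VR22} treat the Student distribution with $\nu$ degrees of freedom. They show that, if refreshment is negligible in the tails, the one-dimensional process is polynomially ergodic of every order $k<\nu$ and of no order $k>\nu$. They support their assumption on refreshment with a second measure of performance, the simulated mean square error of a time average on the Cauchy distribution.

Existing theory suggests that these two measures improve together. Drift conditions that give fast convergence also give central limit theorems for the Zig-Zag process \cite{BD17}, and upper bounds on the mean square error of Markov chains \cite{LMN13}. In the other direction, the Lyapunov conditions of \cite{BM,BMR} show that a given process returns slowly from the tails, and this yields both slow convergence and failure of the central limit theorem. The recent work \cite{GRW26} limits the convergence rate of a whole class of samplers, the second-order lifts of a diffusion. We know of no earlier result that determines which convergence orders and error rates can be achieved simultaneously.

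In this note we determine this on Student targets, among all Markov samplers of speed at most one, with arbitrary auxiliary variables. The error is that of the ordinary time average from a fixed starting state, in the worst case over observables in $[0,1]$. We find that the two measures can conflict. If the sampler is polynomially ergodic of order $k$, then for $p\ge2$ the $p$th moment of its error decays with exponent at most
\[
\min\Big\{\frac p2,\ k+p\,\frac{\nu-k}{1+\nu}\Big\},
\]
and the second expression \emph{decreases} in $k$ when $p>1+\nu$. This bound holds for polynomial tails of index $\nu$ in any dimension. On one-dimensional Student targets we attain it for every $k\in(0,\nu]$, by performing the excursions of the Zig-Zag process in a different order.

Thus, for $\nu<1$, the mean square error of the Zig-Zag process can be improved by a power of $T$, but only by giving up part of the ergodicity proved in \cite{VR22}. On the Cauchy distribution, a sampler in our class that keeps this ergodicity cannot even improve the leading constant of the Zig-Zag process without refreshment.

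Section 2 describes the class of samplers and the construction, and states the results. Section 3 contains the proofs, and Section 4 discusses their scope.

\section{Results}

Let $\pi(x)\propto\exp\{-U(x)\}$ be a density on $\RR$. The Zig-Zag process $(X_t,\Theta_t)$ on $\RR\times\{-1,+1\}$ has velocity $\Theta_t$, which changes sign at rate $[\Theta_tU'(X_t)]^++\gamma(X_t)$. It is called \emph{canonical} when the refresh rate $\gamma$ is zero. Our main example is the Student density
\begin{equation}\label{student}
\pi(x)=\pi(0)\big(1+x^2/\nu\big)^{-(\nu+1)/2},\qquad \nu>0.
\end{equation}
We compare the Zig-Zag process with the following class. Total variation distance is the supremum over sets.

\begin{definition}\label{def}
Let $\pi$ be a probability measure on $\RR^d$. A \emph{unit speed sampler} for $\pi$ consists of a time-homogeneous Markov process $(Z_t)_{t\ge0}$ on a standard Borel space $E$, an invariant probability measure $\mu$, and a measurable map $\chi:E\to\RR^d$ sending $\mu$ to $\pi$, such that the paths of $X_t=\chi(Z_t)$ satisfy $|X_t-X_s|\le|t-s|$. As in \cite{VR22}, it is \emph{polynomially ergodic of order} $k>0$ if every $z\in E$ has a finite $M(z)$ with
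\[
\|\PP_z(Z_t\in\cdot)-\mu\|_{TV}\le M(z)\,t^{-k},\qquad t>0.
\]
\end{definition}

For the lower bound we only need to know the tail $\bar\pi(r)=\pi(\{|x|>r\})$.

\begin{assumption}\label{tail}
There are $\nu,c_1,c_2>0$ such that $c_1r^{-\nu}\le\bar\pi(r)\le c_2r^{-\nu}$ for all $r\ge1$.
\end{assumption}

\begin{remark}\label{cone}
Since $|X_t|\le|\chi(z)|+t$, the distance in Definition \ref{def} is at least $\bar\pi(|\chi(z)|+t)$. Under Assumption \ref{tail}, only orders $k\le\nu$ are therefore possible. This is the lower bound argument of \cite{VR22}, where it is credited to A.~Lee.
\end{remark}

We measure the error of time averages by
\[
I_T(f)=\int_0^T\big(f(X_s)-\pi(f)\big)\,ds,\qquad
\Err_p(z,T)=\sup_{f}\ \EE_z\Big|\frac{I_T(f)}{T}\Big|^p,
\]
where the supremum is over Borel functions $f:\RR^d\to[0,1]$. In particular, $\Err_2$ is the worst case mean square error. For $k\in(0,\nu]$ and $p\ge2$, set
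\[
m(k,p)=k+p\,\frac{\nu-k}{1+\nu},\qquad
\rho_{k,p}(T)=
\begin{cases}
T^{-\min\{p/2,\,m(k,p)\}}, & (\nu,p)\ne(1,2),\\
T^{-1}\log T, & (\nu,p)=(1,2).
\end{cases}
\]

\begin{theorem}[Ergodicity forces error]\label{lower}
Let $\pi$ satisfy Assumption \ref{tail}, and let $k\in(0,\nu]$ and $p\ge2$. If a unit speed sampler for $\pi$ is polynomially ergodic of order $k$, then for every $z\in E$,
\[
\limsup_{T\to\infty}\frac{\Err_p(z,T)}{\rho_{k,p}(T)}>0.
\]
This remains true if the supremum defining $\Err_p$ is restricted to the tail indicators $f_a=\one_{\{|x|>a\}}$, $a\ge0$.
\end{theorem}

\begin{remark}\label{single}
With an arbitrarily small loss, the observable can be chosen independently of $T$. Under the hypotheses of Theorem \ref{lower}, fix $z$ and a positive function $\beta(T)\to\infty$. Then there is a non-decreasing function $f$ of $|x|$, with values in $[0,1]$, such that $\EE_z|I_T(f)/T|^p$ is not $O(\rho_{k,p}(T)/\beta(T))$.
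\end{remark}

We next construct samplers that attain these rates for the target (\ref{student}). We use the decomposition of the canonical Zig-Zag process found in \cite[Section 3.1]{BD17}. From $(0,+1)$ the process travels to a point $Y^+$, then to a point $-Y^-$, and then returns to $(0,+1)$. Here $Y^+$ and $Y^-$ are independent, with $\PP(Y^\pm>y)=\pi(y)/\pi(0)$ for $y\ge0$. We call this piece of path a \emph{loop}. Its duration is $\xi=2(Y^++Y^-)$, and successive loops are i.i.d.

\begin{definition}[Postponed Zig-Zag]\label{post}
Fix $k\in(0,\nu]$ and let
\begin{equation}\label{kappa}
\kappa=\frac{1+k}{1+\nu}.
\end{equation}
Start at the origin with an empty waiting list. In round $i=1,2,\dots$, do the following.
\begin{enumerate}
\item Draw a new independent loop, of duration $\xi_i$, and put it on the list. It is due in round $i+D_i$, where $D_i=\lfloor\xi_i^{1/\kappa}\rfloor$ if $k<\nu$, and $D_i=0$ if $k=\nu$.
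\item Traverse the loops due in round $i$, in the order in which they were drawn, and remove them from the list. If none is due, the round takes no time.
\end{enumerate}
\end{definition}

The rounds that end with an empty list cut the path into i.i.d.\ \emph{tours}. We will see that a tour $\omega$ is almost surely a finite sequence of loops, and we write $\Lambda(\omega)$ for its duration. As Markov state we take $z=(\omega,s)$, where $\omega$ is the current tour and $s\in[0,\Lambda(\omega))$ is the time already spent in it. When $s$ reaches $\Lambda(\omega)$, an independent tour begins.

\begin{theorem}[The bound is attained]\label{upper}
Let $\pi$ be given by (\ref{student}) and let $k\in(0,\nu]$. The postponed Zig-Zag is a unit speed sampler for $\pi$ and is polynomially ergodic of order $k$. For every state $z$ and every $p\ge2$, it satisfies
\[
\Err_p(z,T)=O\big(\rho_{k,p}(T)\big).
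\]
The same conclusions hold, with $k=\nu$, for the canonical Zig-Zag process on $\RR\times\{-1,+1\}$.
\end{theorem}

Note that $m(\nu,p)=\nu$. If $p\ge 2$ and $p>\max\{2\nu,1+\nu\}$, then every choice $k<\nu$ gives a strictly better error exponent than the canonical Zig-Zag process has. For the mean square error this happens when $\nu<1$, and the two theorems give the following description.

\begin{corollary}\label{region}
Let $\pi$ be given by (\ref{student}) with $\nu<1$, and let $k,\alpha>0$. There is a unit speed sampler for $\pi$ that is polynomially ergodic of order $k$ and has $\Err_2(z,T)=O(T^{-\alpha})$ for every $z$ if and only if
\[
k\le\nu\qquad\text{and}\qquad(1-\nu)k+(1+\nu)\alpha\le2\nu.
\]
These conditions are necessary even if the error bound is required for only one $z$. The canonical Zig-Zag process attains $k=\alpha=\nu$.
\end{corollary}

The Cauchy distribution, used for the simulation in \cite{VR22}, is the borderline case. Here $k$ disappears from the rate and enters our lower bound through the constant.

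\begin{theorem}[The Cauchy distribution]\label{cauchy}
Let $\pi$ be given by (\ref{student}) with $\nu=1$. If a unit speed sampler for $\pi$ is polynomially ergodic of order $k\in(0,1]$, then for every $z$,
\[
\limsup_{T\to\infty}\frac{T}{\log T}\,\Err_2(z,T)\ge 8k\,\pi(0).
\]
For the canonical Zig-Zag process the left side equals $8\pi(0)$. This is therefore its smallest value among unit speed samplers that are polynomially ergodic of every order $k<1$.
\end{theorem}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the time horizon, the observable or a threshold. We use the notation (\ref{kappa}) throughout, together with the identities
\begin{equation}\label{identities}
p-m(k,p)=p\kappa-k,\qquad \kappa-1-k=-\kappa\nu .
\end{equation}
Besides standard inequalities and Wald's identities, we need three known results.

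\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}
\item[(a)] \cite[Theorem 5.2.2]{MT09} Let $P$ be a $\mu$-irreducible Markov kernel on a standard Borel space, with invariant probability measure $\mu$. There are an integer $h\ge1$, a set $S$ with $\mu(S)>0$, a number $\varepsilon>0$ and a probability measure $\varphi$ such that $P^h(z,\cdot)\ge\varepsilon\varphi$ for all $z\in S$.
\item[(b)] \cite[Corollary VI.1.4]{A03} Let $Z$ be a jointly measurable zero-delayed regenerative process whose cycle length $\Lambda$ has a density and a finite mean. Then the law of $Z_t$ converges in total variation to $\EE\int_0^\Lambda\one\{Z_s\in\cdot\}\,ds/\EE\Lambda$.
\item[(c)] \cite[Theorem 1.5.1]{G09} Let $q\ge1$, and let $(S_n)$ be a random walk whose increments are centred and have a finite $q$th moment. If $N$ is a stopping time with $\EE N^{\max\{1,q/2\}}<\infty$, then $\EE|S_N|^q<\infty$.
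\end{enumerate}
\end{theorem}

The connection between convergence rates and regeneration times is classical (see \cite{NT83}). We include a proof of the version we need, which loses nothing in the exponent.

\begin{lemma}\label{renewal}
Let $k>0$.
\begin{enumerate}
\item[(a)] Let $g:[0,\infty)\to[0,\infty)$ be bounded. If $g(t)\le Ct^{-k}+\varepsilon g(t/4)$ for all large $t$, where $0\le\varepsilon<4^{-k}$, then $g(t)=O(t^{-k})$.
\item[(b)] Let $N$ take values in $\{1,2,\dots\}\cup\{\infty\}$ and have renewal sequence $(u_n)_{n\ge0}$. If $u_n=u+O(n^{-k})$ for some $u>0$, then $\PP(N>t)=O(t^{-1-k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The finite quantity $H(t)=\sup_{s\le t}s^kg(s)$ satisfies $H(t)\le C+4^k\varepsilon H(t)$, so it is bounded.

(b) Put $q_j=\PP(N>j)$ and $Q(t)=\sum_{j>t}q_j$. Decomposing according to the last renewal up to time $n$ gives $\sum_{j=0}^nq_ju_{n-j}=1$. Fatou's lemma shows that $\sum_jq_j<\infty$, and dominated convergence then gives $u\sum_jq_j=1$. Hence
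\[
uQ(n)=\sum_{j=0}^nq_j(u_{n-j}-u).
\]
The terms with $j\le n/2$ contribute $O(n^{-k})$. For $j>n/2$ and $n\ge8$, monotonicity gives $q_j\le8Q(n/4)/n$. Since $\sum_{i\le n}|u_i-u|=o(n)$, we obtain $Q(n)\le Cn^{-k}+o(1)Q(n/4)$. This extends to real arguments because $Q(t)=Q(\lfloor t\rfloor)$. Part (a) gives $Q(t)=O(t^{-k})$, and then $q_n\le8Q(n/4)/n=O(n^{-1-k})$.
\end{proof}

In the next three lemmas we fix a sampler as in Theorem \ref{lower} and a starting state $z$, which we drop from the notation. We first apply Nummelin splitting \cite{N78}, in the retrospective form of \cite{MTY95}. In continuous time, neighbouring cycles of the split process need not be independent. The speed limit confines this dependence to a bounded region, so it does not affect the time spent in the tails.

\begin{lemma}\label{split}
On an extension of the probability space there are finite random times $0<\sigma_0<\sigma_1<\cdots$ and a constant $a_0\ge1$ with the following properties. Set $\sigma_{-1}=0$ and
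\[
L_i=\sigma_i-\sigma_{i-1},\qquad A_i(a)=\int_{\sigma_{i-1}}^{\sigma_i}f_a(X_s)\,ds\quad(a\ge a_0).
\]
The pairs $(L_i,A_i)$, $i\ge0$, are independent, and those with $i\ge1$ are copies of one pair $(L,A)$. With $\bar L=\EE L$, for $r\ge a\ge a_0$ we have
\begin{gather}
\PP(L>t)=O(t^{-1-k}),\qquad \EE A(a)=\bar L\,\bar\pi(a),\label{cycle}\\
A(a)\ge A(r)+2(r-a)\quad\text{on the event }\{A(r)>0\}.\label{speed}
\end{gather}
\end{lemma}

\begin{proof}
The kernel $P$ of $(Z_n)_{n\in\mathbb N}$ is $\mu$-irreducible, since it converges to $\mu$ from every state. Take $h,S,\varepsilon,\varphi$ from Theorem \ref{known}(a). By shrinking $S$ we may assume that $|\chi|\le b$ on $S$ for some $b\geq0$. The function $y\mapsto\sup_{n\geq1}n^k\|P^n(y,\cdot)-\mu\|_{TV}$ is measurable and finite. By conditioning $\varphi$ on one of its sublevel sets and reducing $\varepsilon$, we may also assume that $\|\varphi P^n-\mu\|_{TV}=O(n^{-k})$. Put $a_0=b+h$.

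Choose a measurable $w:E^2\to[0,1]$, vanishing off $S\times E$, such that
\[
w(y,y')P^h(y,dy')=\varepsilon\one_S(y)\varphi(dy').
\]
Using independent uniform variables, mark each time $jh$, $j\ge1$, with probability $w(Z_{(j-1)h},Z_{jh})$. Let $\sigma_0<\sigma_1<\cdots$ be the marked times.

Condition on the path and the marks up to time $(j-1)h$, and on $jh$ being marked. Then $Z_{jh}$ has law $\varphi$, and the subsequent path and marks are those of a process started from $\varphi$. Moreover, $|X|\le a_0$ on $[(j-1)h,jh]$, so this interval contributes nothing to any $A_i(a)$. This gives the independence and the common law, once we know that the marked times are finite.

The renewal sequence of $L/h$ is, for $j\ge1$,
\[
u_j=\varepsilon\,\varphi P^{(j-1)h}(S)=u+O(j^{-k}),\qquad u=\varepsilon\mu(S)>0.
\]
Lemma \ref{renewal}(b) gives the tail bound in (\ref{cycle}). The probability that $jh$ is marked is
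\[
\varepsilon P^{(j-1)h}(z,S)=\sum_{i\le j}\PP(\sigma_0=ih)\,u_{j-i}.
\]
Letting $j\to\infty$ gives $u=u\PP(\sigma_0<\infty)$, so $\sigma_0$ is finite too.

By the strong law, $T^{-1}\int_0^Tf_a(X_s)\,ds\to\EE A(a)/\bar L$ almost surely. The expectation of the left side tends to $\bar\pi(a)$, so bounded convergence completes the proof of (\ref{cycle}). Finally, each cycle with $i\geq1$ begins and ends in $\{|x|\le a_0\}$. If it visits $\{|x|>r\}$, it crosses the shell $\{a<|x|\le r\}$ twice, which proves (\ref{speed}).
\end{proof}

Write $F_p(T)=\sup_{a\ge0}\EE|I_T(f_a)|^p$, so that $F_p(T)\le T^p\Err_p(z,T)$. The next lemma shows that a small error restricts the time spent in the tails, both in short cycles and in long ones.

\begin{lemma}\label{shortlong}
There is a $t_0$ such that for all $t\ge t_0$ and $a\ge a_0$, with $t_j=2^jt$,
\begin{gather}
\EE\Big[\big((A(a)-2t\bar\pi(a))^+\big)^p;\,L\le t\Big]\le\frac{4\bar L\,F_p(2t)}{t},\label{short}\\
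\EE[A(a);\,L>t]\le C\bar\pi(a)t^{-k}+C\sum_{j\ge1}F_p(2t_j)^{1/p}\,t_j^{-1-k+k/p}.\label{long}
\end{gather}
\end{lemma}

\begin{proof}
Let $n=\lceil t/(2\bar L)\rceil$. By the law of large numbers, $\PP(\sigma_{n-1}\le t)\ge1/2$ for large $t$. The function $\psi(x)=((x-2t\bar\pi(a))^+)^p$ is non-decreasing and convex, and $\psi(0)=0$. It is therefore superadditive on $[0,\infty)$. A cycle with $\sigma_{i-1}\le t$ and $L_i\le t$ lies in $[0,2t]$, so
\[
|I_{2t}(f_a)|^p\ge\psi\Big(\int_0^{2t}f_a(X_s)\,ds\Big)\ge\sum_{i=1}^n\psi(A_i(a))\,\one\{\sigma_{i-1}\le t,\ L_i\le t\}.
\]
Since $\sigma_{i-1}$ is independent of $(L_i,A_i)$, taking expectations gives (\ref{short}).

The event $B_j=\{t_{j-1}<L\le t_j\}$ has probability at most $Ct_j^{-1-k}$. H\"older's inequality and (\ref{short}) at time $t_j$ give
\[
\EE[A(a);B_j]\le2t_j\bar\pi(a)\PP(B_j)+\Big(\frac{4\bar LF_p(2t_j)}{t_j}\Big)^{1/p}\PP(B_j)^{1-1/p}.
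\]
Summing over $j\ge1$ gives (\ref{long}).
\end{proof}

We also need to account for fluctuations that accumulate over many cycles. Put
\[
G(a)=A(a)-\bar\pi(a)L,\qquad v(a,\lambda)=\Var\big(G(a)\mid L\le\lambda\big).
\]

\begin{lemma}\label{variance}
Let $\varepsilon,\eta\in(0,1)$ with $(1-\eta)(1+k)>1$. For all large $t$ and all $a\ge a_0$,
\[
\int_0^tF_2(T)\,dT\ge(1-\varepsilon)^5\,\frac{t^2}{2\bar L}\,v(a,t^{1-\eta})-Ct.
\]
\end{lemma}

\begin{proof}
Write $\lambda=t^{1-\eta}$, $n=\lfloor(1-\varepsilon)t/\bar L\rfloor$ and $I_T=I_T(f_a)$. By (\ref{cycle}), the event $B=\{L_0,\dots,L_n\le\lambda\}$ has probability tending to one. Under $\tilde\PP=\PP(\cdot\mid B)$ the pairs $(L_i,A_i)$ remain independent, and $L_1,\dots,L_n$ lie in $[0,\lambda]$ and have mean at most $\bar L$. The multiplicative Chernoff bound gives $\tilde\PP(\sigma_n>t)\le\exp\{-ct^\eta\}$. Since $|I_T|\le T$ and $\sigma_n\le(n+1)\lambda$ on $B$, it follows that
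\begin{equation}\label{v1}
\tilde\EE\int_0^tI_T^2\,dT\ge\tilde\EE\int_{\sigma_0}^{\sigma_n}I_T^2\,dT-o(1),
\end{equation}
uniformly in $a$.

Fix $b$ with $\EE(L\wedge b)>(1-\varepsilon)\bar L$. For $\sigma_i\le T\le\sigma_i+(L_{i+1}\wedge b)$ we have $|I_T-I_{\sigma_i}|\le b$, and hence $I_T^2\ge(1-\varepsilon)I_{\sigma_i}^2-b^2/\varepsilon$. Under $\tilde\PP$, for $i<n$, the sum
\[
I_{\sigma_i}=\sum_{j=0}^i\big(A_j(a)-\bar\pi(a)L_j\big)
\]
is independent of $L_{i+1}$ and has variance at least $i\,v(a,\lambda)$. For large $t$, therefore,
\[
\tilde\EE\int_{\sigma_0}^{\sigma_n}I_T^2\,dT\ge(1-\varepsilon)^2\bar L\,\frac{n(n-1)}2\,v(a,\lambda)-\frac{nb^3}{\varepsilon}.
\]
Combine this with (\ref{v1}) and multiply by $\PP(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We prove three lower bounds. The first two give the theorem when $(\nu,p)\ne(1,2)$, and the third treats the remaining case.

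\emph{Step 1: $F_p(T)$ is not $o(T^{p-m(k,p)})$.} Suppose that it is. By (\ref{identities}), this means $F_p(T)=o(T^{p\kappa-k})$. Let $t\to\infty$ and put $R=t^\kappa$, so that $Rt^{-1-k}=R^{-\nu}$.

The $j$th term of the sum in (\ref{long}) is $o(t_j^{\kappa-1-k})=o(t_j^{-\kappa\nu})$, uniformly in $j$. Hence
\begin{equation}\label{s1}
\EE[A(2R);\,L>t]=o(R^{-\nu}).
\end{equation}
For large $t$ we have $2t\bar\pi(R)\le2c_2Rt^{-k}\le R$. On $\{A(2R)>0\}$, inequality (\ref{speed}) then gives
\[
A(R)-2t\bar\pi(R)\ge A(2R)+R,
\]
and the $p$th power of the right side is at least $R^{p-1}A(2R)$. By (\ref{short}),
\begin{equation}\label{s2}
\EE[A(2R);\,L\le t]\le R^{1-p}\,\frac{4\bar LF_p(2t)}{t}=o(Rt^{-1-k})=o(R^{-\nu}).
\end{equation}
Adding (\ref{s1}) and (\ref{s2}) and using (\ref{cycle}) gives $\bar\pi(2R)=o(R^{-\nu})$. This contradicts Assumption \ref{tail}.

\emph{Step 2: $F_p(T)$ is not $o(T^{p/2})$.} Since $A(a)=0$ whenever $L\le a-a_0$, we can fix $a$ with $\PP(A(a)=0)>0$. Then $G=G(a)$ has mean zero and is negative with positive probability, so it is not constant. If $(G',L')$ is an independent copy of $(G,L)$, then
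\[
2v(a,\lambda)\ge\EE\big[(G-G')^2;\,L,L'\le\lambda\big],
\]
which is bounded away from zero for large $\lambda$. Lemma \ref{variance} rules out $F_2(T)=o(T)$. The claim follows because $F_p\ge F_2^{p/2}$.

\emph{Step 3: the case $\nu=1$, $p=2$.} Put $c_*=\liminf_{r\to\infty}r\bar\pi(r)>0$. We show that
\begin{equation}\label{critical}
\limsup_{T\to\infty}\frac{F_2(T)}{T\log T}\ge4kc_*.
\end{equation}
Ergodicity of order one implies ergodicity of every smaller order, so it suffices to treat $k<1$. Then $\kappa=(1+k)/2<1$. We may also assume that $F_2(T)=O(T\log T)$, in which case (\ref{long}) gives, for large $s$ and all $r\geq a_0$,
\begin{equation}\label{s3}
\EE[A(r);\,L>s]\le Cr^{-1}s^{-k}+Cs^{-\kappa}(\log s)^{1/2}.
\end{equation}
Fix $\eta\in(0,k/2)$, and note that $(1-\eta)(1+k)>1$. Let $t\to\infty$ and set
\[
a=t^{1-\kappa},\qquad J=[t^{1-\kappa+\eta},\,t^{\kappa-\eta}],\qquad s(r)=\frac{ra}{\log t}\quad(r\in J).
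\]
Uniformly in $r\in J$ we have $s(r)\to\infty$, $s(r)\le t^{1-\eta}$ and $r\,s(r)^{-\kappa}\le t^{-\eta(1-\kappa)}\log t$. By (\ref{s3}) and (\ref{cycle}), it follows that
\begin{equation}\label{s4}
\EE[A(r);\,L\le s(r)]\ge(1-o(1))\frac{\bar Lc_*}{r},\qquad\text{uniformly in }r\in J.
\end{equation}
On the event $\{A(r)>0,\ L\le s(r)\}$, inequality (\ref{speed}) gives, for large $t$,
\[
G(a)\ge A(r)+2r-2a-\frac{c_2r}{\log t}\ge A(r)+2(1-\eta)r.
\]
Thus $\EE[(G(a)-2(1-\eta)r)^+;\,L\le t^{1-\eta}]$ is at least the left side of (\ref{s4}). We now use $x^2\ge2\int_0^\infty(x-y)^+dy$ and substitute $y=2(1-\eta)r$. This yields
\[
\EE[G(a)^2;\,L\le t^{1-\eta}]\ge(1-o(1))\,4(1-\eta)\bar Lc_*\int_J\frac{dr}r .
\]
The integral equals $(k-2\eta)\log t$. Since $\EE|G(a)|\le2\bar L$, the same asymptotic lower bound holds for $v(a,t^{1-\eta})$. Lemma \ref{variance}, with $\varepsilon$ arbitrarily small, gives
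\[
\liminf_{t\to\infty}\frac{2}{t^2\log t}\int_0^tF_2(T)\,dT\ge4(1-\eta)(k-2\eta)c_*.
\]
As $\int_1^tT\log T\,dT\sim\frac12t^2\log t$, letting $\eta\to0$ proves (\ref{critical}).
\end{proof}

\begin{proof}[Proof of Remark \ref{single}]
Choose $T_j\to\infty$ and $a_j$ with $\EE_z|I_{T_j}(f_{a_j})/T_j|^p\ge c\rho_{k,p}(T_j)$. The bounded linear maps from $\ell^1$ to $L^p(\PP_z)$ given by
\[
b\longmapsto\Big(\frac{\beta(T_j)}{\rho_{k,p}(T_j)}\Big)^{1/p}\frac1{T_j}\,I_{T_j}\Big(\sum_ib_if_{a_i}\Big)
\]
have norms tending to infinity. By the uniform boundedness principle their values are unbounded at some $b$, and hence at its positive or its negative part. Normalise that part to have sum one, call it $b'$, and take $f=\sum_ib'_if_{a_i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The duration $\xi$ of a loop has a density, and it satisfies $\PP(\xi<1)>0$ and $\PP(\xi>s)=O(s^{-1-\nu})$. A loop passes twice through each non-zero point of $(-Y^-,Y^+)$. Hence, for bounded $f$,
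\begin{equation}\label{loop}
\EE\int_{\text{loop}}f(X_s)\,ds=\frac{2\pi(f)}{\pi(0)},\qquad\EE\xi=\frac2{\pi(0)}.
\end{equation}
Let $\PP_*$ denote the law of the process started at the beginning of a random tour, as in Definition \ref{post}.

\emph{Step 1: the length of a tour.} The waiting list is a discrete-time infinite-server queue. Let $N$ be the first round that ends with an empty list. It is a stopping time for the sequence of loops, and the first tour has duration $\Lambda=\sum_{i\le N}\xi_i$. The renewal sequence of $N$ is
\[
u_n=\PP(i+D_i\le n\text{ for all }i\le n)=\prod_{j=1}^n\PP(D_1<j).
\]
We have $\PP(D_1=0)>0$ and $\PP(D_1\ge j)\le\PP(\xi\ge j^\kappa)=O(j^{-1-k})$. So $u_n$ decreases to some $u>0$, and $u_n-u\le\sum_{j>n}\PP(D_1\ge j)=O(n^{-k})$. Lemma \ref{renewal}(b) gives $\PP(N>t)=O(t^{-1-k})$. We claim that also
\begin{equation}\label{tour}
\PP(\Lambda>t)=O(t^{-1-k}).
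\end{equation}
If $k=\nu$, this holds because $\Lambda=\xi_1$. If $k<\nu$, Theorem \ref{known}(c) applies with $q=1+k$ and gives $\EE|\Lambda-N\EE\xi|^{1+k}<\infty$. The claim then follows from Markov's inequality and the tail bound for $N$.

\emph{Step 2: polynomial ergodicity.} Each partial sum of the $\xi_i$ has a density, so $\Lambda$ has one. By Theorem \ref{known}(b),
\[
\delta(t):=\|\PP_*(Z_t\in\cdot)-\mu\|_{TV}\to0,\qquad\text{where }\mu=\frac{\EE_*\int_0^\Lambda\one\{Z_s\in\cdot\}\,ds}{\EE\Lambda}.
\]
It follows that $\mu$ is invariant and that $\delta$ is non-increasing. The first tour consists of the first $N$ loops in some order, so Wald's identity and (\ref{loop}) show that the position has law $\pi$ under $\mu$. The process is thus a unit speed sampler for $\pi$.

For $z=(\omega,s)$ let $\zeta(z)=\Lambda(\omega)-s$ be the time left in the tour, and set $\delta(t)=1$ for $t<0$. Then
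\begin{equation}\label{delay}
\|\PP_z(Z_t\in\cdot)-\mu\|_{TV}\le\delta(t-\zeta(z)).
\end{equation}
Choose $b>0$ with $2\delta(b)<4^{-k}$, and put $\Delta=\PP_*(Z_b\in\cdot)-\mu$. We have $\Delta(E)=0$ and $|\Delta|(E)=2\delta(b)$. For $t\ge4b$,
\[
\PP_*(Z_t\in\cdot)-\mu=\int\Delta(dz)\big(\PP_z(Z_{t-b}\in\cdot)-\mu\big).
\]
Splitting the integral according to whether $\zeta(z)\le t/2$, and using (\ref{delay}), we get
\[
\delta(t)\le2\delta(b)\,\delta(t/4)+\mu(\zeta>t/2)+\PP_*(\zeta(Z_b)>t/2).
\]
The second term equals $\EE(\Lambda-t/2)^+/\EE\Lambda$. The third is at most $\PP(\Lambda>t/2)$ times the expected number of tours begun in $[0,b]$. Both are $O(t^{-k})$ by (\ref{tour}). Lemma \ref{renewal}(a) gives $\delta(t)=O(t^{-k})$, and (\ref{delay}) gives ergodicity of order $k$.

\emph{Step 3: the error under $\PP_*$.} Fix $f:\RR\to[0,1]$, and let $g_i$ be the integral of $f-\pi(f)$ along the loop drawn in round $i$. Then $|g_i|\le\xi_i$, and $\EE g_i=0$ by (\ref{loop}). Choose $K\ge1$ with $K\EE[\xi;\xi<1]\ge2$, and put
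\[
n=\lceil KT\rceil,\qquad R=n^\kappa,\qquad V=\sum_{i\le n}(\xi_i\wedge R)^2.
\]
By Hoeffding's inequality, the event $B=\{\sum_{i\le n}\xi_i\one\{\xi_i<1\}>T\}$ fails with probability at most $e^{-cT}$. Since $|I_T(f)|\le T$, its complement contributes $o(1)$ to $\EE_*|I_T(f)|^p$.

Loops shorter than one are never postponed, so on $B$ round $n$ ends after time $T$. Every loop begun by time $T$ then has $i+D_i\le n$, and the time spent in it up to $T$ is at most $R$. Indeed, if $k<\nu$ then $\xi_i^{1/\kappa}<D_i+1\le n$, and if $k=\nu$ then $R=n\ge T$.

The loops are traversed in the lexicographic order $\prec$ of the labels $e_i=(i+D_i,i)$. For $e\in\{1,\dots,n\}^2$ define
\[
S_e=\sum_{i\le n}g_i\one\{\xi_i\le R,\ e_i\prec e\}.
\]
Separating the completed loops from the one in progress at time $T$ gives
\begin{equation}\label{decomp}
|I_T(f)|\le\max_e|S_e|+V^{1/2}\qquad\text{on }B.
\end{equation}

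We first bound the mean of $S_e$, for $e=(j,j')$. The terms with $i>j$ vanish. For $i\le j$ the indicator equals one unless $\xi_i>R$ or $D_i\ge j-i$. Since $\EE g_i=0$,
\begin{align}
|\EE S_e|&\le n\EE[\xi;\xi>R]+\sum_{l=0}^{n-1}\EE[\xi_1;D_1\ge l]\notag\\
&\le C\Big(n^{1-\kappa\nu}+\sum_{l=1}^nl^{-\kappa\nu}\Big)\le C\big(Rn^{-k}+\log n\big).\label{mean}
\end{align}

Next, the vector $(S_e)_e$ is a sum of $n$ independent vectors. With independent symmetric signs $\epsilon_i$, symmetrisation gives
\[
\EE\max_e|S_e-\EE S_e|^p\le2^p\,\EE\max_e\Big|\sum_{i\le n}\epsilon_ig_i\one\{\xi_i\le R,\ e_i\prec e\}\Big|^p.
\]
Given the loops, the sums on the right are partial sums of one sequence with independent signs. By the inequalities of Doob and Khintchine, the right side is at most $C\EE V^{p/2}$. Put $W_q=n\EE(\xi\wedge R)^q$. Rosenthal's inequality for non-negative summands gives $\EE V^{p/2}\le C(W_2^{p/2}+W_p)$. Together with (\ref{decomp}) and (\ref{mean}), this shows that for large $T$,
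\begin{equation}\label{moment}
\EE_*|I_T(f)|^p\le C\big(W_2^{p/2}+W_p+R^pn^{-kp}+(\log n)^p\big).
\end{equation}

We must bound the right side by $Cn^p\rho_{k,p}(n)$. By (\ref{identities}), $n^p\rho_{k,p}(n)$ equals $\max\{n^{p/2},R^pn^{-k}\}$, except when $(\nu,p)=(1,2)$, where it is the larger quantity $n\log n$. This takes care of the last two terms of (\ref{moment}). The tail bound for $\xi$ gives
\[
W_q\le C\begin{cases}n,&q<1+\nu,\\ n\log n,&q=1+\nu,\\ R^qn^{-k},&q>1+\nu.\end{cases}
\]
Hence $W_p$ is of the required order, since $p=1+\nu$ implies that $p>2$ or $(\nu,p)=(1,2)$. Finally, $W_2^{p/2}$ is $O(n^{p/2})$ if $\nu>1$, and it is $O(R^pn^{-kp/2})=O(R^pn^{-k})$ if $\nu<1$. If $\nu=1$ it is $O((n\log n)^{p/2})$. This suffices for $p=2$, and also for $p>2$ because then $R^pn^{-k}=n^{p/2+k(p/2-1)}$. We conclude that $\sup_f\EE_*|I_T(f)|^p=O(T^p\rho_{k,p}(T))$.

\emph{Step 4: other starting states.} From any state, the process has law $\PP_*$ after a delay $\zeta$. Minkowski's inequality gives
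\begin{equation}\label{start}
\big(\EE_z|I_T(f)|^p\big)^{1/p}\le\big(\EE_z(\zeta\wedge T)^p\big)^{1/p}+\sup_{t\le T}\big(\EE_*|I_t(f)|^p\big)^{1/p}.
\end{equation}
For the postponed process $\zeta=\zeta(z)$ is a constant. Since $T^p\rho_{k,p}(T)$ increases to infinity for $T\geq1$, the error bound follows.

For the canonical Zig-Zag process started from $z=(x,\theta)$, let $\zeta$ be the hitting time of $(0,+1)$. After $\zeta$, and independently of it, the position and velocity are those of the case $k=\nu$ under $\PP_*$. There are at most two turns before $\zeta$. For $y\geq|x|$, each lies beyond distance $y$ from the origin with probability at most $\pi(y)/\pi(x)$. Hence $\PP_z(\zeta>t)=O(t^{-1-\nu})$. The distance to equilibrium at time $t$ is therefore at most $\delta(t/2)+\PP_z(\zeta>t/2)=O(t^{-\nu})$. Inequality (\ref{start}) also remains valid, and
\begin{equation}\label{zzdelay}
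\EE_z(\zeta\wedge T)^p=O(\log T+T^{p-1-\nu})=o\big(T^p\rho_{\nu,p}(T)\big).
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{region}]
Remark \ref{cone} shows that $k\le\nu$ is necessary. For $\nu<1$,
\[
m(k,2)=\frac{2\nu-(1-\nu)k}{1+\nu}<1,
\]
so $\rho_{k,2}(T)=T^{-m(k,2)}$. The condition $\alpha\le m(k,2)$ is necessary by Theorem \ref{lower}. Sufficiency and the last assertion follow from Theorem \ref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
For the Cauchy distribution $r\bar\pi(r)\to2\pi(0)$, so the lower bound is (\ref{critical}). By Theorem \ref{upper}, it applies to the canonical Zig-Zag process with $k=1$. In view of (\ref{start}) and (\ref{zzdelay}), it remains to show that this process, started from $(0,+1)$, satisfies
\begin{equation}\label{goal}
\sup_f\EE I_T(f)^2\le(8\pi(0)+o(1))\,T\log T.
\end{equation}

Since $\PP(Y^\pm>y)=1/(1+y^2)$, we have $\EE(Y^\pm\wedge T)^2=\log(1+T^2)$. The variables $Y^\pm$ are independent and integrable, so
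\[
\EE(\xi\wedge T)^2\le16\log T+O(1).
\]
Let $\tau=\min\{j:\xi_1+\dots+\xi_j>T\}$. Elementary renewal theory and (\ref{loop}) give $\EE\tau\sim T\pi(0)/2$ and $\EE\tau^2=O(T^2)$. With $g_i$ as in the proof of Theorem \ref{upper}, put $\hat g_i=g_i\one\{\xi_i\le T\}$. Then
\[
|I_T(f)|\le\Big|\sum_{i\le\tau}(\hat g_i-\EE\hat g_1)\Big|+\tau|\EE\hat g_1|+2(\xi_\tau\wedge T).
\]
By Wald's second identity, the first term has second moment
\[
\EE\tau\,\Var(\hat g_1)\le\EE\tau\ \EE(\xi\wedge T)^2\le(8\pi(0)+o(1))\,T\log T.
\]
The second term has bounded second moment, because $|\EE\hat g_1|\le\EE[\xi;\xi>T]=O(1/T)$. For the third, a loop of duration $x$ is in progress at time $T$ only if it began in $(T-x,T]\cap[0,T]$. The expected number of loops begun in that interval is at most $C(1+(x\wedge T))$. The duration of a loop is independent of its starting time, so
\[
\EE(\xi_\tau\wedge T)^2\le C\,\EE\big[(\xi\wedge T)^2(1+(\xi\wedge T))\big]=O(T).
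\]
These bounds are uniform in $f$, and Minkowski's inequality gives (\ref{goal}).
\end{proof}

\section{Discussion}

The exponent $m(k,p)$ has a simple interpretation. By time $T$, the postponed Zig-Zag has traversed loops of duration up to order $R=T^{\kappa}$. A loop of that size has occurred with probability of order $TR^{-1-\nu}=T^{-k}$, and it shifts a time average by about $R/T$. It therefore contributes $T^{-k}(R/T)^p=T^{-m(k,p)}$ to the $p$th moment.

The total variation bound at time $T$, taken alone, only forces a sampler to reach distances of order $T^{k/\nu}$, which is much less than $R$ when $k<\nu$. One might hope to exploit this gap by collecting the distant excursions in a few very long cycles. Inequality (\ref{long}) shows that such cycles then produce too large an error at a later time. This is why Theorem \ref{lower} concerns the upper limit in $T$. We do not claim the bound at every large time.

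The fixed starting state also matters. Started from $\mu$, any unit speed sampler stays in $\{|x|>T\}$ throughout $[0,T]$ with probability at least $\bar\pi(2T)$. Under Assumption \ref{tail}, its worst case mean square error is then at least $cT^{-\nu}$ for large $T$. For $k<\nu<1$, the postponed Zig-Zag is thus more accurate, by a power of $T$, from any fixed state than from an exact sample of its invariant law. It also gives a concrete warning about comparing samplers by their polynomial order. For $\nu=1/2$, the canonical Zig-Zag process has $(k,\alpha)=(1/2,1/2)$, while one of the postponed processes has $(1/4,7/12)$. By Corollary \ref{region}, none of these four exponents can be increased, so the two criteria rank the samplers in opposite ways.

Our lower bounds concern unweighted time averages, with cost measured in process time. They do not cover reweighted estimators, or samplers of unbounded speed such as the Speed Up Zig-Zag \cite{VR23}. We have not determined whether the constant $8k\pi(0)$ in Theorem \ref{cauchy} can be attained when $k<1$, nor whether the rates of Theorem \ref{lower} are attained on multivariate Student targets.

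\begin{thebibliography}{99}

\bibitem{ADW21} Andrieu, C., Dobson, P. and Wang, A. Q. (2021). Subgeometric hypocoercivity for piecewise-deterministic Markov process Monte Carlo methods. \emph{Electron. J. Probab.} \textbf{26}, no.~78.

\bibitem{A03} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd edn. Springer.

\bibitem{BD17} Bierkens, J. and Duncan, A. (2017). Limit theorems for the zig-zag process. \emph{Adv. Appl. Probab.} \textbf{49}, 791--825.

\bibitem{BFR19} Bierkens, J., Fearnhead, P. and Roberts, G. O. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} \textbf{47}, 1288--1320.

\bibitem{BR17} Bierkens, J. and Roberts, G. O. (2017). A piecewise deterministic scaling limit of lifted Metropolis--Hastings in the Curie--Weiss model. \emph{Ann. Appl. Probab.} \textbf{27}, 846--882.

\bibitem{BM} Bre\v{s}ar, M. and Mijatovi\'c, A. (2026). Subexponential lower bounds for $f$-ergodic Markov processes. \emph{Probab. Theory Related Fields}.

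\bibitem{BMR} Bre\v{s}ar, M., Mijatovi\'c, A. and Roberts, G. O. (2025). Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

\bibitem{GRW26} Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Limitations of nonreversible lifts for subgeometric diffusions. arXiv:2611.18548.

\bibitem{G09} Gut, A. (2009). \emph{Stopped Random Walks}, 2nd edn. Springer.

\bibitem{LMN13} {\L}atuszy\'nski, K., Miasojedow, B. and Niemiro, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli} \textbf{19}, 2033--2066.

\bibitem{MT09} Meyn, S. P. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edn. Cambridge University Press.

\bibitem{MTY95} Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 233--241.

\bibitem{N78} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{43}, 309--318.

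\bibitem{NT83} Nummelin, E. and Tuominen, P. (1983). The rate of convergence in Orey's theorem for Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Process. Appl.} \textbf{15}, 295--311.

\bibitem{RR23} Roberts, G. O. and Rosenthal, J. S. (2023). Polynomial convergence rates of piecewise deterministic Markov processes. \emph{Methodol. Comput. Appl. Probab.} \textbf{25}.

\bibitem{VR22} Vasdekis, G. and Roberts, G. O. (2022). A note on the polynomial ergodicity of the one-dimensional Zig-Zag process. \emph{J. Appl. Probab.} \textbf{59}, 895--903. arXiv:2106.11357.

\bibitem{VR23} Vasdekis, G. and Roberts, G. O. (2023). Speed up Zig-Zag. \emph{Ann. Appl. Probab.} \textbf{33}. arXiv:2103.16620.

\end{thebibliography}

\end{document}
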